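\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{xspace}

\newcommand{\ik}{\textbf{IK}\xspace}
\newcommand{\cik}{$\mathbf{C}_{\mathbf{IK}}$\xspace}
\newcommand{\ib}[1]{\langle #1\rangle}
\newcommand{\To}{\Rightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rfc}{\ensuremath{(\mathrm{inter}_{\mathsf{fc}})}\xspace}
\newcommand{\rbc}{\ensuremath{(\mathrm{inter}_{\mathsf{bc}})}\xspace}
\newcommand{\search}{\ensuremath{\mathsf{Search}(A)}\xspace}

\begin{document}

\title{The Bi-nested Calculus for Intuitionistic $\mathbf{K}$:\\ A Short Route to Proofs and Countermodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Route to Proofs and Countermodels for \textbf{IK}}
\institute{}
\maketitle

\begin{abstract}
Gao, Girlando and Olivetti introduced a bi-nested sequent calculus for the intuitionistic modal logic \ik. They showed that, under a suitable strategy, proof search in it terminates with either a proof or a leaf from which a finite countermodel can be read. We give a short, self-contained proof of this result, for the same calculus and with a different strategy. To every sequent, saturated or not, we attach a finite bi-relational model. The right rules for implication and box are applied only when this model lacks a witness. The witness they create is therefore a new world, and since the input formula allows only finitely many worlds, the search terminates. If it stops at a non-axiomatic leaf, the model of that leaf is a countermodel. The argument uses no blocking condition, no annotations and no admissibility of structural rules.
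\end{abstract}

\section{Introduction}\label{sec:intro}

Classical modal logic $\mathbf{K}$ has several intuitionistic counterparts. Among them is \ik, due to Fischer Servi~\cite{FS} and Plotkin and Stirling~\cite{PS}, and studied in depth by Simpson~\cite{Simpson}. Its models carry a pre-order and an accessibility relation, tied together by forward and backward confluence. The logic is decidable and has the finite model property~\cite{Simpson,Grefe}.

Obtaining finite countermodels from proof search is a further task. In the nested calculi of Kuznets and Stra{\ss}burger~\cite{KS} and Lyon~\cite{Lyon}, some rules are not invertible, so a countermodel is assembled from several attempted derivations. In the fully labelled calculus of~\cite{MMS} one derivation suffices, as shown by Girlando, Kuznets, Marin, Morales and Stra{\ss}burger~\cite{loop} by means of a loopcheck. Gao, Girlando and Olivetti~\cite{GGO} achieved the same without labels. Their calculus \cik has one kind of nesting for each semantic relation, and their main result is that it has a terminating proof-search strategy with two properties:
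\begin{enumerate}[$(i)$]
\item if all leaves are axioms, the search gives a proof of the input formula;
\item otherwise, a single leaf gives a finite countermodel, no larger than that leaf.
\end{enumerate}
In particular, \cik is complete and decides \ik.

The proof in~\cite{GGO} has many parts. Termination rests on four levels of saturation, a blocking condition, and a separate induction for the backward-confluence rule. The countermodel needs an annotated calculus that records which components are copies of which. Its pre-order is generated by four clauses, and its truth lemma treats blocked and discarded components separately.

In this paper we prove the same result by defining the model \emph{before} the search. Every sequent $S$ determines a finite model $\M_S$, in which both confluence conditions hold for immediate reasons. The strategy decomposes an implication or a box in a succedent only if $\M_S$ contains no world witnessing its failure. This one test gives both halves of the result. A witness that was missing is a new world, and there are finitely many possible worlds, so the search stops. When no witness is missing, the truth lemma is the textbook induction.

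The ingredients have precedents. We compare components by the structural inclusion of~\cite{FIK,GGO}. Pre-orders of this kind on pointed trees of bounded depth go back to Simpson's proof of the finite model property~\cite[Ch.~8]{Simpson}. Building a sequent layer by layer, each layer lifted from an earlier one, is the method of~\cite{loop}. The sequence of rules that performs a lift is adapted from the simulation of nested sequents in~\cite[Sect.~6.2]{GGO}. Our contribution is to let the order of the final model drive the search, so that repetitions need be neither detected nor repaired.

We keep the rules of \cik, but not the algorithm of~\cite{GGO}, and we do not treat the translations between calculi given there. No result from the literature is used in the proofs.

Sections~\ref{sec:logic} and~\ref{sec:calculus} recall the logic and the calculus, and prove soundness. Section~\ref{sec:search} presents the strategy and proves termination. Section~\ref{sec:completeness} extracts proofs and countermodels. Section~\ref{sec:relations} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes.

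\section{The intuitionistic modal logic \ik}\label{sec:logic}

Formulas are built from a set $\mathsf{At}$ of atoms and the constants $\bot,\top$ using $\wedge$, $\vee$, $\supset$, $\Box$ and $\Diamond$. We write $\neg A$ for $A\supset\bot$. The \emph{modal depth} of a formula is the greatest number of nested modalities in it.

\begin{definition}
A \emph{bi-relational model} $(W,\leq,R,V)$ consists of a nonempty set $W$, a pre-order $\leq$ and a binary relation $R$ on $W$, and a map $V\colon W\to\wp(\mathsf{At})$, such that $w\leq w'$ implies $V(w)\subseteq V(w')$ and:
\begin{description}
\item[$(\mathsf{FC})$] if $w\leq w'$ and $wRv$, then $w'Rv'$ for some $v'\geq v$;
\item[$(\mathsf{BC})$] if $wRv$ and $v\leq v'$, then $w'Rv'$ for some $w'\geq w$.
\end{description}
\end{definition}

\begin{definition}
Forcing has the usual clauses for $\bot,\top,\wedge,\vee$, together with:
\begin{itemize}
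\item $w\Vdash p$ iff $p\in V(w)$;
\item $w\Vdash B\supset C$ iff every $w'\geq w$ that forces $B$ forces $C$;
\item $w\Vdash\Box B$ iff $v\Vdash B$ whenever $w\leq w'$ and $w'Rv$;
\item $w\Vdash\Diamond B$ iff $v\Vdash B$ for some $v$ with $wRv$.
\end{itemize}
A formula is \emph{valid} if every world of every model forces it. The logic \ik is the set of valid formulas.
\end{definition}

Forcing is \emph{persistent}: if $w\Vdash A$ and $w\leq w'$, then $w'\Vdash A$. This follows by induction on $A$, using transitivity for $\supset$ and $\Box$, and $(\mathsf{FC})$ for $\Diamond$.

\section{The bi-nested calculus for \ik}\label{sec:calculus}

We recall the calculus of~\cite{GGO}.

\begin{definition}
A \emph{sequent} has the form $\Gamma\To\Delta$. Here $\Gamma$ is a finite multiset of formulas, and $\Delta$ is a finite multiset of formulas, \emph{implication blocks} $\ib{T}$ and \emph{modal blocks} $[T]$, where $T$ is again a sequent. We write $\Delta^*$ for the multiset that has one block $[\Lambda\To\Theta^*]$ for each block $[\Lambda\To\Theta]\in\Delta$, and nothing else.
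\end{definition}

Thus $\Delta^*$ keeps the tree of modal blocks and their antecedents, and forgets succedent formulas and implication blocks.

A sequent is a finite tree, whose nodes we call \emph{components}. The sequent occurring at a component $x$ is written $\Gamma_x\To\Delta_x$. We reserve the word \emph{child} for modal nesting: the children of $x$ are the roots of the sequents $T$ with $[T]\in\Delta_x$.

The rules of \cik are in Figure~\ref{fig:rules}. Each may be applied at any component, leaving the surrounding context unchanged. The last three are \emph{structural} and the others \emph{logical}. A sequent is an \emph{axiom} if one of its components has a form shown in the first row. A \emph{proof} of $A$ is a finite derivation of $\To A$ whose leaves are axioms.

\begin{figure}[t]
\small
\[
\Gamma,\bot\To\Delta\qquad\qquad \Gamma\To\Delta,\top\qquad\qquad \Gamma,p\To\Delta,p
\]
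\[
\begin{array}{c@{\qquad}c}
\dfrac{\Gamma,B,C\To\Delta}{\Gamma,B\wedge C\To\Delta}\,(\wedge_L)
&
\dfrac{\Gamma\To\Delta,B\quad\ \Gamma\To\Delta,C}{\Gamma\To\Delta,B\wedge C}\,(\wedge_R)
\\[4mm]
\dfrac{\Gamma,B\To\Delta\quad\ \Gamma,C\To\Delta}{\Gamma,B\vee C\To\Delta}\,(\vee_L)
&
\dfrac{\Gamma\To\Delta,B,C}{\Gamma\To\Delta,B\vee C}\,(\vee_R)
\\[4mm]
\dfrac{\Gamma,B\supset C\To\Delta,B\quad\ \Gamma,C\To\Delta}{\Gamma,B\supset C\To\Delta}\,(\supset_L)
&
\dfrac{\Gamma\To\Delta,\ib{B\To C}}{\Gamma\To\Delta,B\supset C}\,(\supset_R)
\\[4mm]
\dfrac{\Gamma,\Box B\To\Delta,[\Sigma,B\To\Pi]}{\Gamma,\Box B\To\Delta,[\Sigma\To\Pi]}\,(\Box_L)
&
\dfrac{\Gamma\To\Delta,\ib{\,\To[\,\To B]}}{\Gamma\To\Delta,\Box B}\,(\Box_R)
\\[4mm]
\dfrac{\Gamma\To\Delta,[B\To\,]}{\Gamma,\Diamond B\To\Delta}\,(\Diamond_L)
&
\dfrac{\Gamma\To\Delta,\Diamond B,[\Sigma\To\Pi,B]}{\Gamma\To\Delta,\Diamond B,[\Sigma\To\Pi]}\,(\Diamond_R)
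\end{array}
\]
\[
\dfrac{\Gamma,\Gamma'\To\Delta,\ib{\Gamma',\Sigma\To\Pi}}{\Gamma,\Gamma'\To\Delta,\ib{\Sigma\To\Pi}}\,(\mathrm{trans})
\]
\[
\dfrac{\Gamma\To\Delta,\ib{\Sigma\To\Pi,[\Lambda\To\Theta^*]},[\Lambda\To\Theta]}{\Gamma\To\Delta,\ib{\Sigma\To\Pi},[\Lambda\To\Theta]}\,\rfc
\]
\[
\dfrac{\Gamma\To\Delta,[\Lambda\To\Theta,\ib{T}],\ib{\,\To[T]}}{\Gamma\To\Delta,[\Lambda\To\Theta,\ib{T}]}\,\rbc
\]
\caption{The calculus \cik, with contexts omitted}\label{fig:rules}
\end{figure}

\begin{definition}
A world $w$ \emph{refutes} $\Gamma\To\Delta$ if it forces all formulas in $\Gamma$ and no formula in $\Delta$, each $T$ with $[T]\in\Delta$ is refuted by some $R$-successor of $w$, and each $T$ with $\ib{T}\in\Delta$ is refuted by some $w'\geq w$.
\end{definition}

\begin{theorem}[Soundness]\label{thm:sound}
No world refutes a sequent provable in \cik. In particular, provable formulas are valid.
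\end{theorem}

\begin{proof}
No world refutes an axiom. We show that a world $w$ refuting the conclusion of a rule refutes one of its premisses. This property is preserved when the rule is placed inside a block, so we may assume that the context is empty.

For the logical rules it follows from the forcing clauses, with reflexivity of $\leq$ for $(\supset_L)$ and $(\Box_L)$. For (trans) it is persistence. For \rbc, we have $wRv\leq v'$ with $v'$ refuting $T$. Then $(\mathsf{BC})$ gives $w'\geq w$ with $w'Rv'$, and $w'$ refutes $\To[T]$.

For \rfc, note first that if $v$ refutes $\Lambda\To\Theta$, then every $v'\geq v$ refutes $\Lambda\To\Theta^*$. This holds by induction on the sequent, using persistence for $\Lambda$ and $(\mathsf{FC})$ for the modal blocks. Now let $w'\geq w$ refute $\Sigma\To\Pi$, and let $v$ with $wRv$ refute $\Lambda\To\Theta$. By $(\mathsf{FC})$ there is $v'\geq v$ with $w'Rv'$. Hence $w'$ refutes $\Sigma\To\Pi,[\Lambda\To\Theta^*]$.\qed
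\end{proof}

\section{Proof search and termination}\label{sec:search}

As in~\cite{GGO}, the search uses the \emph{cumulative} form of the logical rules, in which the principal formula is retained in every premiss. So nothing is ever removed along a branch. Lemma~\ref{lem:erase} will show that the retained formulas can simply be erased afterwards.

We first attach a model to an arbitrary sequent.

\begin{definition}
A \emph{base} is a component reached from the root through zero or more implication blocks and no modal block. Its \emph{layer} consists of itself, its children, their children, and so on. A component is \emph{active} if it lies in a layer. The \emph{path} of an active component $x$ is the unique sequence $x_0,\dots,x_k=x$ in which $x_0$ is a base and each $x_{i+1}$ is a child of $x_i$. We call $k$ the \emph{depth} of $x$.
\end{definition}

\begin{definition}
The \emph{type} of a component $x$ is the triple $\tau(x)=t=(t^+,t^-,t^c)$, where $t^+$ is the set of formulas in $\Gamma_x$, $t^-$ is the set of formulas in $\Delta_x$, and $t^c$ is the set of types of the children of $x$. Types are compared recursively:
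\[
s\sqsubseteq t\quad\text{iff}\quad s^+\subseteq t^+\ \text{ and for each } s'\in s^c \text{ there is } t'\in t^c \text{ with } s'\sqsubseteq t'.
\]
\end{definition}

Types ignore multiplicities and implication blocks. By induction, $\sqsubseteq$ is reflexive and transitive. If $w$ is a nonempty sequence of types with last entry $t$, we write $w^+,w^-,w^c$ for $t^+,t^-,t^c$. We write $w\cdot s$ for $w$ extended by the type $s$.

\begin{definition}\label{def:model}
The \emph{world} of an active component $x$ with path $x_0,\dots,x_k$ is
\[
w_x=(\tau(x_0),\dots,\tau(x_k)).
\]
For a sequent $S$, the structure $\M_S=(W_S,\leq,R,V)$ is given by:
\begin{itemize}
\item $W_S=\{w_x\mid x\text{ is an active component of }S\}$;
\item $w\leq v$ iff $w$ and $v$ have the same length and are related by $\sqsubseteq$ entry by entry;
\item $wRv$ iff $v=w\cdot t$ for some type $t$;
\item $V(w)=w^+\cap\mathsf{At}$.
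\end{itemize}
\end{definition}

\begin{proposition}\label{prop:model}
For every sequent $S$, $\M_S$ is a bi-relational model with at most as many worlds as $S$ has components. The $R$-successors of $w\in W_S$ are exactly the sequences $w\cdot t$ with $t\in w^c$.
\end{proposition}

\begin{proof}
By the definition of paths and types, a nonempty sequence $w$ satisfies
\begin{equation}\label{eq:closed}
w\cdot t\in W_S\quad\text{iff}\quad w\in W_S\text{ and }t\in w^c .
\end{equation}
This describes the successors. The relation $\leq$ is a pre-order, and $w\leq v$ implies $w^+\subseteq v^+$, so $V$ is monotone.

For $(\mathsf{FC})$, let $w\leq w'$ and $s\in w^c$. Comparing last entries gives $t\in (w')^c$ with $s\sqsubseteq t$. Then $w'\cdot t$ is a successor of $w'$ above $w\cdot s$.

For $(\mathsf{BC})$, let $w\in W_S$ and $w\cdot s\leq v'$. Write $v'=w'\cdot t$. Then $w'\in W_S$ by~\eqref{eq:closed}, and $w\leq w'$ and $w'Rv'$.\qed
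\end{proof}

The saturation conditions in Figure~\ref{fig:sat} are conditions on a world $w\in W_S$. The first eight are \emph{local}: they concern only the last entry of $w$. The last two are \emph{global}, and a world $v$ as required by them is a \emph{witness} for the formula at $w$. Whether a given sequence $v$ qualifies as a witness depends only on $v$, $w$ and the formula, and not on the rest of $S$.

\begin{figure}[t]
\centering\small
\begin{tabular}{l@{\quad}l@{\quad}l}
& if & then\\ \hline
$(\wedge_L)$ & $B\wedge C\in w^+$ & $B\in w^+$ and $C\in w^+$\\
$(\wedge_R)$ & $B\wedge C\in w^-$ & $B\in w^-$ or $C\in w^-$\\
$(\vee_L)$ & $B\vee C\in w^+$ & $B\in w^+$ or $C\in w^+$\\
$(\vee_R)$ & $B\vee C\in w^-$ & $B\in w^-$ and $C\in w^-$\\
$(\supset_L)$ & $B\supset C\in w^+$ & $B\in w^-$ or $C\in w^+$\\
$(\Box_L)$ & $\Box B\in w^+$ & $B\in t^+$ for all $t\in w^c$\\
$(\Diamond_L)$ & $\Diamond B\in w^+$ & $B\in t^+$ for some $t\in w^c$\\
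$(\Diamond_R)$ & $\Diamond B\in w^-$ & $B\in t^-$ for all $t\in w^c$\\ \hline
$(\supset_R)$ & $B\supset C\in w^-$ & some $v\geq w$ in $W_S$ has $B\in v^+$ and $C\in v^-$\\
$(\Box_R)$ & $\Box B\in w^-$ & some $v\geq w$ in $W_S$ has $B\in t^-$ for some $t\in v^c$
\end{tabular}
\caption{Local and global saturation conditions}\label{fig:sat}
\end{figure}

\begin{definition}
A \emph{defect} of $S$ is an occurrence of a formula in an active component $x$ whose saturation condition fails at $w_x$. It is local or global according to that condition. A sequent is \emph{saturated} if it has no defect and is not an axiom.
\end{definition}

A \emph{local step} applies to a local defect the cumulative rule of the same name. For $(\Box_L)$ and $(\Diamond_R)$, it uses a child in which the required formula is missing.

Global defects are treated by a fixed sequence of rules. To \emph{fill} a block $\ib{\Sigma\To\Pi}\in\Delta_x$ is to apply (trans) to all of $\Gamma_x$, and then \rfc once for each modal block in $\Delta_x$. This turns the block into $\ib{\Gamma_x,\Sigma\To\Pi,\Delta_x^*}$.

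\begin{definition}\label{def:lift}
Let $F$ be a global defect in a component with path $x_0,\dots,x_k$. The \emph{lift} of $F$ is the following sequence of one-premiss inferences.
\begin{enumerate}
\item Apply cumulative $(\supset_R)$ or $(\Box_R)$ to $F$ and fill the new block. This adds to $x_k$ the block $\ib{U_k}$, where
\[
U_k=\begin{cases}
\Gamma_{x_k},B\To C,\Delta_{x_k}^* & \text{if } F=B\supset C,\\
\Gamma_{x_k}\To[\,\To B],\Delta_{x_k}^* & \text{if } F=\Box B.
\end{cases}
\]
\item For $i=k-1,\dots,0$, apply \rbc at $x_i$ to the block $\ib{U_{i+1}}$ of its child $x_{i+1}$, and fill the new block. This adds to $x_i$ the block $\ib{U_i}$, where
\[
U_i\;=\;\Gamma_{x_i}\To[U_{i+1}],\Delta_{x_i}^* .
\]
\end{enumerate}
\end{definition}

No $U_i$ contains an implication block. The blocks $\ib{U_1},\dots,\ib{U_k}$ are placed inside modal blocks, so their components are inactive. Hence a lift creates exactly one new layer, namely $U_0$.

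\medskip
\noindent\textbf{Procedure \search.} Start with the derivation consisting of $\To A$. While some leaf is neither an axiom nor saturated, choose such a leaf and extend it:
\begin{enumerate}
\item if it has a local defect, perform a local step on one;
\item otherwise, lift one of its global defects.
\end{enumerate}
\medskip

All choices are arbitrary and none is ever undone. Every test is effective and inspects only the current leaf. The next lemma is the heart of the argument.

\begin{lemma}[Progress]\label{lem:progress}
Suppose that $S$ has no local defect, and let $F$ be a global defect in the component $x$. Let $S'$ be reached from $S$ by the lift of $F$, followed by any number of local steps. Then:
\begin{enumerate}[$(a)$]
\item every active component of $S$ has the same world in $S'$ as in $S$;
\item $W_{S'}$ contains a witness for $F$ at $w_x$;
\item $W_S\subsetneq W_{S'}$.
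\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ The lift adds only implication blocks to the components of $S$. So their types are unchanged, and the old layers still have no local defect. A local step changes types only in the layer of its defect. Therefore all the subsequent steps take place in the new layer.

$(b)$ Say that a component $u$ of $S'$ \emph{covers} a component $y$ of $S$ if the sequent at $u$ arises from $\Gamma_y\To\Delta_y^*$ by adding formulas and blocks, at any level. In that case $\Gamma_y\subseteq\Gamma_u$, and each child of $y$ is covered by a child of $u$. By induction on the sequent at $y$, we get $\tau(y)\sqsubseteq\tau(u)$.

Let $x_0,\dots,x_k$ be the path of $x$, and let $u_0,\dots,u_k$ be the path in the new layer formed by the roots of the nested sequents $U_0,\dots,U_k$. Each $u_i$ covers $x_i$ just after the lift, and still does in $S'$, because local steps only add material. Hence $w_x\leq w_{u_k}$. By the form of $U_k$, the world $w_{u_k}$ is a witness for $F$.

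$(c)$ We have $W_S\subseteq W_{S'}$ by $(a)$. The witness from $(b)$ is not in $W_S$, since otherwise $F$ would not have been a defect of $S$.\qed
\end{proof}

Let $A$ have $n$ subformulas and modal depth $d$. Put
\[
N_0=4^n,\qquad N_{j+1}=4^n\cdot 2^{N_j},\qquad K_A=(d+1)\,N_d^{\,d+1}.
\]

\begin{lemma}\label{lem:finite}
In any run of \search:
\begin{enumerate}[$(a)$]
\item $|W_S|\leq K_A$ for every sequent $S$ reached by local steps and lifts;
\item no branch contains infinitely many consecutive local steps.
\end{enumerate}
\end{lemma}

\begin{proof}
The following invariant holds: each active component has some depth $k\leq d$, and its formulas are subformulas of $A$ of modal depth at most $d-k$. Indeed, a formula passes to a child only by losing its outer modality. A lift copies components and formulas at their original depth. The only other new active components are the children made for a formula $\Diamond B$ or $\Box B$, whose parent must have depth less than $d$.

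$(a)$ By the invariant and induction on $j$, an active component of depth $d-j$ has one of at most $N_j$ possible types. A world is a sequence of at most $d+1$ such types, so there are at most $K_A$ worlds.

$(b)$ A component receives at most $n$ new children by $(\Diamond_L)$, because each application satisfies the condition for its formula permanently. Depth is bounded by $d$, so a run of local steps involves only finitely many components. Every other local step adds, in each premiss, a subformula of $A$ to a side of a component where it was absent. This happens at most $2n$ times per component.\qed
\end{proof}

\begin{theorem}[Termination]\label{thm:term}
For every formula $A$, every run of \search stops, with a finite derivation each of whose leaves is an axiom or saturated.
\end{theorem}

\begin{proof}
Consider a branch, and let $S_1,S_2,\dots$ be the sequents at which its lifts begin. By Lemma~\ref{lem:progress}, $W_{S_1}\subsetneq W_{S_2}\subsetneq\cdots$. By Lemma~\ref{lem:finite}$(a)$, the branch has at most $K_A$ lifts, and by Lemma~\ref{lem:finite}$(b)$ it is finite. Rules have at most two premisses, so the derivation is finite by K\"onig's lemma. The claim about the leaves is the stopping condition.\qed
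\end{proof}

\begin{example}
Let $A=\neg(\neg\Box a\wedge\neg\Box b)$ and $\Gamma=\{\neg\Box a\wedge\neg\Box b,\neg\Box a,\neg\Box b\}$. This is a variant of an example in~\cite{GGO} on which naive search alternates forever between $\Box a$ and $\Box b$. On the branch that never puts $\bot$ in an antecedent, the lift of $A$ and local steps give the layer $\Gamma\To\bot,\Box a,\Box b$. Lifting its two boxes in turn, again with local steps, gives the layers
\[
\Gamma\To\Box a,\Box b,[\,\To a]\qquad\text{and}\qquad \Gamma\To\Box a,\Box b,[\,\To b].
\]
Since $\sqsubseteq$ ignores succedent formulas, each of these two bases is above the other. The first is a witness for $\Box a$ at both, and the second for $\Box b$. So the sequent is saturated.
\end{example}

\section{Completeness}\label{sec:completeness}

It remains to read off a countermodel from a saturated leaf, and a proof in \cik from a derivation with no such leaf.

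\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $S$ be saturated and $w\in W_S$. In $\M_S$, the world $w$ forces every formula in $w^+$ and no formula in $w^-$.
\end{lemma}

\begin{proof}
We argue by induction on the formula $F$, for all worlds at once. Since $S$ is not an axiom, $\bot\notin w^+$, $\top\notin w^-$, and no atom lies in both sets. This settles atoms and constants. The cases of $\wedge$, $\vee$ and $\Diamond$ follow from the local conditions and the induction hypothesis, as the successors of $w$ are the worlds $w\cdot t$ with $t\in w^c$.

Let $F$ be $B\supset C$ or $\Box B$. If $F\in w^-$, take a witness $v\geq w$. By the induction hypothesis, $v$ forces $B$ and not $C$ in the first case, and $v$ has a successor not forcing $B$ in the second. So $w\nVdash F$.

If $F\in w^+$, then $F\in v^+$ for every $v\geq w$. Apply condition $(\supset_L)$ or $(\Box_L)$ at $v$, and the induction hypothesis. In the first case $v\nVdash B$ or $v\Vdash C$, and in the second all successors of $v$ force $B$. So $w\Vdash F$.\qed
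\end{proof}

In a cumulative derivation, call a principal occurrence \emph{spent} in a premiss if the rule of Figure~\ref{fig:rules} would have removed it there. It remains spent higher up the branch, and so do its copies made by structural rules.

\begin{lemma}[Erasure]\label{lem:erase}
Let $\D$ be a derivation produced by \search. Erasing all spent occurrences turns $\D$ into a derivation of $\To A$ in \cik, and turns axioms into axioms.
\end{lemma}

\begin{proof}
Atoms and constants are never spent, so axioms are preserved. Erasure commutes with the operation ${}^*$, and it maps each structural inference to an instance of the same rule (for (trans), with a smaller and possibly empty $\Gamma'$). It also maps a cumulative logical inference to the corresponding inference of \cik, provided the principal occurrence is not already spent. So it suffices to show that the procedure never selects a spent occurrence.

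Note that spent occurrences in succedents are never copied. Indeed, (trans) and \rfc copy only antecedent formulas, and \rbc copies only the sequents $U_i$, whose single succedent formula has just been introduced.

Suppose that $F$ is spent by a local step. In that premiss its saturation condition holds because certain formulas are present, and they are never removed. If $F$ is in an antecedent, these formulas are in the same antecedent or, for $(\Diamond_L)$, in that of a child. This includes $(\supset_L)$, which spends its formula only in the right premiss. A lift copies each antecedent whole, together with the antecedents of the children, so the condition holds for the copies of $F$ too. Thus neither $F$ nor a copy of it is ever a defect again.

Suppose that $F$, in the component $x$, is spent by a lift. By Lemma~\ref{lem:progress}$(b)$, it has a witness when the next lift on the branch begins. By Lemma~\ref{lem:progress}$(a)$, both $w_x$ and this witness are the same at the start of all later lifts. So $F$ is never lifted again.\qed
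\end{proof}

\begin{theorem}[Completeness and countermodels]\label{thm:main}
Let $A$ be any formula. Every run of \search stops with a derivation $\D$, and exactly one of the following holds.
\begin{enumerate}[$(i)$]
\item All leaves of $\D$ are axioms. Then erasing the spent occurrences gives a proof of $A$ in \cik.
\item Some leaf of $\D$ is saturated. Then, for every saturated leaf $S$, the model $\M_S$ is a finite countermodel of $A$. Its number of worlds is at most the number of components of $S$, and at most $K_A$.
\end{enumerate}
Consequently, $A$ is valid iff it is provable in \cik, and \search decides whether this is so.
\end{theorem}

\begin{proof}
Termination and the dichotomy are Theorem~\ref{thm:term}, and $(i)$ is Lemma~\ref{lem:erase}. For $(ii)$, let $r$ be the root of $S$. It is active, and $A\in w_r^-$ because the rules are cumulative. Hence $w_r\nVdash A$ by Lemma~\ref{lem:truth}. Proposition~\ref{prop:model} and Lemma~\ref{lem:finite}$(a)$ give the remaining claims about $\M_S$. By Theorem~\ref{thm:sound}, $A$ is provable and valid in case $(i)$, and neither in case $(ii)$.\qed
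\end{proof}

\begin{example}
Take the formula $A=N\supset\Box p$ with $N=\neg\Diamond\neg p$, also considered in~\cite{GGO}. Lifting $A$, then $\Box p$, then $\neg p$, with local steps after each lift, we reach the saturated leaf
\[
\To A,\Big\langle N\To\Box p,\Diamond\neg p,\big\langle N\To\Diamond\neg p,[\,\To p,\neg p,\ib{p\To\bot}],\ib{L}\big\rangle\Big\rangle,
\]
where $L$ is the layer $N\To\Diamond\neg p,[\,\To\neg p],[p\To\bot,\neg p]$. The only inactive component is the one in $\ib{p\To\bot}$. There are seven worlds, three of them of depth~$1$. The world of $p\To\bot,\neg p$ is above all three, and it is the only world forcing $p$. So $\Diamond\neg p$ fails everywhere and $N$ holds everywhere. The third base has a successor not forcing $p$, so $A$ fails at the root.
\end{example}

\section{Relations with other proofs for \ik}\label{sec:relations}

\subsection{The original proof}

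Each of the devices of~\cite{GGO} has a simpler counterpart above.
\begin{itemize}
\item The structural rules are not saturated for their own sake. They occur only inside a lift, which uses \rbc exactly $k$ times at depth $k$. No termination argument for that rule is needed.
\item Blocking is subsumed by the witness test. Our types are essentially the $\sharp$-equivalence classes used there to define blocking, but here they enter the worlds themselves. There are no blocked worlds to treat separately.
\item Annotations are replaced by position. The components to be left out of the model are those in an implication block within a modal block.
\item The pre-order is given outright rather than generated from the history of the search. Backward confluence amounts to deleting the last entry of a sequence.
\item The admissibility of weakening and contraction is replaced by Lemma~\ref{lem:erase}.
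\end{itemize}
In both proofs the countermodel is read from a leaf of the cumulative derivation.

\subsection{Other decision procedures}

The closest procedure is that of~\cite{loop}, from which we took layers and lifting. It records the pre-order by relational atoms and stops by a loopcheck, so the countermodel must account for both. Lyon~\cite{Lyon} detects repetitions by homomorphisms between nested sequents, and defines the pre-order by sequences of homomorphisms over a whole computation tree. His result also covers tense logics and the axioms T, B and D, which ours does not. Here one relation, fixed in advance, serves as both the stopping test and the pre-order. Looking for a witness anywhere in the sequent is in the spirit of global caching in tableaux~\cite{GN}.

On the semantic side, Simpson~\cite[Ch.~8]{Simpson} uses his pre-order to pass from an infinite model to a finite quotient. Fern\'andez-Duque~\cite{FD} uses a related order on pointed labelled trees, and resolves defects by selection, to treat transitive logics. These constructions do not run inside \cik. Ours needs neither a previously constructed model nor a quotient.

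\section{Conclusion and future work}\label{sec:conclusion}

We have reproved the termination and completeness of \cik, with a finite countermodel extracted from any one saturated leaf. The proof rests on two observations: every sequent already determines a model, and supplying a missing witness enlarges that model.

We make no claim of greater efficiency. The bound $K_A$ is elementary in $n$ for each fixed modal depth, but it is a tower of exponentials whose height grows with that depth. The argument also depends on the bound on the depth of components, which fails for transitive logics. These have recently been treated in~\cite{Piazza,IS4,FD}. It would be interesting to know whether a witness test of the present kind can be combined with those methods in a bi-nested calculus.

\end{document}
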